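# What It Takes to Beat Last-Link Prediction in Stationary Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a link predictor can do much better than the last-link heuristic. The network, with any hidden variables, is a stationary continuous-time Markov process seen at equally spaced snapshots. Nothing is assumed about its size or mixing. We measure its seasonality by a number $Q$, roughly the angle through which a function of the state can oscillate before losing its phase. Over all link rules and snapshot spacings, the largest factor by which an observer of the entire state improves on last link in squared error lies between constant multiples of $\sqrt Q$ and $Q$. Both orders occur. For proper losses and pooled ranking error, last link is within a factor polynomial in $Q$ of every *stale* predictor: one whose view of the rest of the network lags by a fixed fraction of the time since the pair last changed. This restriction cannot be dropped. For reversible networks, parameter-free versions of last link achieve the factor $4/3$ in squared error against every predictor, and $9$ in all proper losses against predictors that lag by half that time.

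## 1. Introduction

Recommender systems, communication logs and collaboration graphs all call for forecasts of who will link to whom. One of the simplest methods, *last link*, ranks pairs by how recently they were linked, and it is very hard to beat. Sarkar, Chakrabarti & Jordan (2012) compared it with a consistent nonparametric predictor. On three co-authorship graphs the two AUC scores differed by at most $0.03$, whereas on seasonal simulations the nonparametric method won by $0.91$ to $0.77$. Recency baselines have since proved competitive with neural predictors too (Poursafaei et al., 2022; Cornell et al., 2025).

These findings raise a question that experiments cannot settle. Is seasonality *needed* to beat last link by a wide margin, or might a better model do so without it? We answer this by comparing last link with predictors that know the true model and see its hidden state. Our bounds are multiplicative, so they remain meaningful when changes are rare and all errors are small.

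Our contributions, all for stationary continuous-time Markov networks, are the following.

(1) *A characterization under squared error:* If any predictor beats last link by a factor $A$, then some function of the state, possibly hidden, oscillates coherently through order $A$ cycles. Conversely, an oscillation lasting order $Q$ cycles yields a link rule and a spacing for which last link loses a factor of order $\sqrt Q$. Neither exponent can be improved.

(2) *General losses and ranking:* For log loss or AUC there is a second way to win, namely recent news about the rest of the network. We show that there is no third. Against stale predictors, last link is competitive for all link rules, spacings and proper losses if and only if $Q$ is finite. The upper bound extends to pooled AUC. Stale predictors include every function of a pair's own history.

(3) *Small constants for reversible networks:* Weighting past snapshots by $1/2,1/4,1/8,\ldots$ gives squared error within $4/3$ of the optimum, and no other fixed linear rule does. For all proper losses, the factor is $9$ against predictors that see everything up to halfway between the pair's last change and the present.

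Section 2 sets up the model. Sections 3 and 4 treat squared error and general losses. Section 5 gives examples and counterexamples, Section 6 discusses earlier work, and Section 7 concludes.

## 2. Proposed Framework

MODEL. Let $(S_t)_{t\in\mathbb R}$ be a stationary, time-homogeneous Markov process with marginal law $\pi$. The state contains the graph and any hidden variables. Its transition operators $P_sg(x)=E[g(S_s)\mid S_0=x]$ are contractions of the complex space $L^2(\pi)$, whose norm is $\|\cdot\|$. We need no path regularity, so the state may include noise drawn independently at each time.

A pair of nodes is described by a *link rule*, a measurable function $f$ with values in $\{0,1\}$. The pair is linked at time $t$ when $Y_t=f(S_t)$ equals $1$. Snapshots have an arbitrary spacing $h>0$, which we rescale to $1$ unless stated otherwise. The task is to predict $Y_1$ at time $0$. Our upper bounds hold for each pair, and hence for sums over pairs. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

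LAST LINK. A *spell* is a maximal run of snapshots on which $Y$ is constant. The *age* $k$ is the largest integer with $Y_{-k}=\cdots=Y_0$, possibly infinite. We use the forecast

$$\hat p=\begin{cases}1/(k+3)&\text{if }Y_0=0,\\ 1-1/(k+3)&\text{if }Y_0=1.\end{cases}$$

It ranks pairs by their last link, and breaks ties among linked pairs by seniority. Rounding it gives the guess $Y_0$, with error

$$D=P(Y_1\ne Y_0).$$

Spells end at rate $D$, and each contributes between $4/9$ and $3/2$ to the squared error of $\hat p$. So that error lies between $4D/9$ and $3D/2$.

COMPETITORS. The *omniscient* predictor knows the model and sees $S_t$ for all $t\le0$. It forecasts $p=P_1f(S_0)$ and has squared error

$$R=E[p(1-p)]=\|f\|^2-\|P_1f\|^2 .$$

No method, however trained, does better.

For $0<\delta\le1$, a *$\delta$-stale* predictor knows the model, sees all the pair's snapshots up to time $0$, and sees $S_t$ for $t\le-\lceil\delta k\rceil$. For example, take $\delta=0.1$ and two authors who last collaborated ten years ago. Such a predictor knows everything about the world until a year ago.

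LOSSES. For $0<c<1$, let

$$\ell_c(q,y)=c\,I\{q>c,\ y=0\}+(1-c)\,I\{q\le c,\ y=1\}.$$

A *proper loss* is a mixture $\int\ell_c\,w(dc)$, for a positive measure $w$. Up to regularity and normalization, every proper scoring rule has this form (Schervish, 1989). Squared error, log loss and misclassification error are examples. Write $L_c=E\,\ell_c(\hat p,Y_1)$, and let $L_c^\delta$ be the least expected $\ell_c$-loss of a $\delta$-stale predictor.

SEASONALITY. Let $Q\in[1,\infty]$ be the least constant such that

$$|1-z|\,\|g\|\le Q\,\|P_sg-zg\|\quad\text{for all } s>0,\ |z|=1,\ g\in L^2(\pi).\tag{1}$$

To interpret this, suppose $\|g\|=1$ and $\|P_sg-zg\|\le\epsilon$. Then $\|P_s^jg-z^jg\|\le j\epsilon$, so

$$E|g(S_{js})-z^jg(S_0)|^2=2-2\operatorname{Re}\big(z^{-j}\langle P_s^jg,g\rangle\big)\le2j\epsilon.\tag{2}$$

Thus $g$ follows a pure rotation for about $1/\epsilon$ steps, turning through about $|1-z|/\epsilon$ radians. A large $Q$ means that the network contains an accurate clock. This may be a repeating calendar, or a long countdown that is restarted at irregular times.

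The value of $Q$ does not depend on the unit of time, and slow mixing alone does not make it large. If the process is reversible, then $P_s=P_{s/2}^2$ is self-adjoint with spectrum in $[0,1]$. Since $|1-z|\le2|\lambda-z|$ for $\lambda\in[0,1]$, we then have $Q\le2$.

## 3. Competitiveness under Squared Error

Let $A$ be the supremum of $D/R$ over all link rules and spacings, with $0/0=1$.

**Theorem 3.1** (Seasonality). *For every stationary continuous-time Markov process,*

$$\sqrt Q\ \lesssim\ A\ \le\ 128\,Q .$$

Section 5.2 shows that both ends are attained up to constants.

*Proof.* The lower bound follows from $A\ge1$ and Lemma 3.3. For the upper bound, we use that a binary path is rough at every time scale, while Lemma 3.2 makes its forecast smooth.

Assume $Q<\infty$. Put $N=\lceil2\pi Q\rceil\le8Q$, $s=1/N$, and $D_s=P(Y_s\ne Y_0)$. A union bound gives $D\le ND_s$. Let

$$W=(Y_1-Y_{1-s})-(Y_{1-s}-Y_{1-2s}).$$

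Successive increments of a binary sequence have a nonpositive product, so $EW^2\ge2D_s$.

Next, $E[W\mid S_0]=P_s^{N-2}(I-P_s)^2f(S_0)$. By Lemma 3.2 and Jensen's inequality, its norm is at most

$$\frac{\pi(Q+1)}{N}\,\|(I-P_s)f\|\le\sqrt{D_s}.$$

The error $E\operatorname{var}(Y_t\mid S_0)=\|f\|^2-\|P_tf\|^2$ is nondecreasing in $t$. Hence $W-E[W\mid S_0]$ has norm at most $4\sqrt R$. Orthogonality now gives $2D_s\le D_s+16R$, and so $D\le16NR\le128QR$. □

**Lemma 3.2.** *Let $T$ be a Hilbert space contraction with $|1-z|\|g\|\le K\|Tg-zg\|$ for all $g$ and all $|z|=1$. Then, for $m\ge0$,*

$$\|T^m(I-T)\|\le\frac{\pi(K+1)}{m+2}.$$

*Proof.* Fix a vector $v$. Let $w_j=\sin\frac{\pi(j+1)}{m+2}$, so that $w_{-1}=w_{m+1}=0$, and let $G(z)=\sum_{j=0}^mw_jz^{-j}T^jv$. Then

$$(T-z)G(z)=\sum_{j=-1}^m(w_j-w_{j+1})z^{-j}T^{j+1}v .$$

The hypothesis gives $\|(I-T)G(z)\|\le(K+1)\|(T-z)G(z)\|$. Square this and integrate over the unit circle. By Parseval's identity,

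$$\sum_{j=0}^mw_j^2\,\|T^j(I-T)v\|^2\le(K+1)^2\|v\|^2\sum_{j=-1}^m(w_j-w_{j+1})^2 .$$

Each norm on the left is at least $\|T^m(I-T)v\|$. The last sum equals $4\sin^2\!\big(\tfrac{\pi}{2(m+2)}\big)\sum_jw_j^2$, and the claim follows. □

The next lemma turns an oscillation into a predictable link. Its second part is used in Section 4.

**Lemma 3.3.** *Let $Q'<Q$ exceed a sufficiently large absolute constant.*

*(a) Some link rule and spacing have $D>0$ and $R\lesssim D/\sqrt{Q'}$.*

*(b) Some link rule and spacing have $D>0$ and admit a $1$-stale guess of $Y_1$ with error probability $\lesssim D/Q'^{1/3}$.*

*Proof.* Choose $s$, $z=e^{i\theta}$ and a unit vector $g$ with $\|P_sg-zg\|<|1-z|/Q'$. Conjugating if necessary, assume $0<\theta\le\pi$. Pick an integer $n$ with $n\theta\in[\pi/2,\pi]$, and use the spacing $ns$. Put $\zeta=z^n$ and $\epsilon=\pi/Q'$, and let $g_j$ be the value of $g$ at snapshot $j$. By Eq. (2), $E|g_j-\zeta^jg_0|^2\le2j\epsilon$.

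Consider the link rules $f=\chi(g)$, where $\chi(w)=I\{\operatorname{Re}(e^{i\alpha}w)>\sqrt u\}$. Below, $\int$ denotes integration against $du\,d\alpha/2\pi$ over $u>0$ and $\alpha\in[0,2\pi]$. Integrating in $u$ first gives

$$\int|\chi(w)-\chi(w')|\le|w-w'|\,(|w|+|w'|),\qquad\int|\chi(w)-\chi(\zeta w)|\ge\frac{|w|^2}8 .$$

For the second bound, keep only those $\alpha$ with $\arg(e^{i\alpha}w)\in[0,\pi/2]$, for which $\chi(\zeta w)=0$. The Cauchy–Schwarz and triangle inequalities yield

$$\int P\big(Y_j\ne\chi(\zeta^jg_0)\big)\le2\sqrt{2j\epsilon},\qquad\int D\ge\frac18-2\sqrt{2\epsilon}\ge\frac1{16}.\tag{3}$$

In particular $\int R\le2\sqrt{2\epsilon}$, so some $(\alpha,u)$ satisfies (a).

For (b), let $m=\lceil\epsilon^{-1/3}\rceil$. Guess $\chi(\zeta^{m+1}g_{-m})$ if the age is at most $m$, and $Y_0$ otherwise. This rule is $1$-stale. By Eq. (3), the probability of an error in the first case integrates to $O(\epsilon^{1/3})$.

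An error in the second case is a change at an age above $m$. At most one such change occurs between snapshots $0$ and $m$, and it requires $\max_{0\le j\le m}|g_j|^2>u$. By stationarity, its probability per step integrates to at most

$$\frac1mE\max_{0\le j\le m}|g_j|^2\le\frac{2+4m^2\epsilon}m\lesssim\epsilon^{1/3}.$$

Comparing with $\int D\ge1/16$ proves (b). □

For reversible networks we can find the best linear rule exactly. Let

$$\tilde p=\sum_{j\ge0}2^{-j-1}Y_{-j}.$$

This reads the pair's history as a binary fraction, so a more recent last link never gives a lower score.

**Theorem 3.4** (Reversible networks). *If the process is reversible, then $E(Y_1-\tilde p)^2\le\frac43R$. No other rule $b+\sum_{j\ge0}w_jY_{-j}$ with fixed, absolutely summable coefficients satisfies this bound for all reversible processes.*

*Proof.* By the spectral theorem, $E[Y_0Y_j]=\int\lambda^{|j|}d\mu$ and $R=\int(1-\lambda^2)\,d\mu$ for a positive measure $\mu$ on $[0,1]$. Summing geometric series gives

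$$E(Y_1-\tilde p)^2=\int\Big(1-\frac{2\lambda}{2-\lambda}+\frac{2+\lambda}{3(2-\lambda)}\Big)d\mu=\int\frac{8(1-\lambda^2)}{3(2+\lambda-\lambda^2)}\,d\mu\le\frac43R .$$

Now suppose a linear rule achieves a finite factor $\kappa$. Constant links have $R=0$, which forces $b=0$ and $\sum w_j=1$. Independent fair bits give $\kappa\ge1+\sum w_j^2$.

Put $W_j=\sum_{i\ge j}w_i$. For the symmetric two-state chain with correlation $\lambda$, expand the error in the chain's uncorrelated innovations, each of variance $R$. This gives $\kappa\ge\sum_j(\lambda^j-\sum_{i<j}w_i\lambda^{j-1-i})^2$. Letting $\lambda\to1$ and using Fatou's lemma, $\kappa\ge\sum_jW_j^2$. Finally,

$$2w_j^2+W_{j+1}^2=W_j^2-W_{j+1}^2+(W_j-2W_{j+1})^2 .$$

Summing over $j$ shows that $3\kappa\ge4+\sum_j(W_j-2W_{j+1})^2$. So $\kappa\le4/3$ forces $W_j=2^{-j}$. □

## 4. General Losses and Ranking

Squared error barely distinguishes a link probability of $10^{-3}$ from one of $10^{-6}$. Log loss and AUC do, so we need a bound that is uniform in the threshold $c$.

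**Theorem 4.1** (Stale predictors). *Consider a stationary continuous-time Markov process and $0<\delta\le1$. Let $A_\delta$ be the supremum of $L_c/L_c^\delta$ over link rules, spacings and $c\in(0,1)$, with $0/0=1$. Then*

$$Q^{1/3}\ \lesssim\ A_\delta\ \lesssim\ Q^2/\delta^4 .$$

*If the process is reversible and $\delta\ge1/2$, then $A_\delta\le9$.*

Integrating over $c$ shows that the single forecast $\hat p$ is within a factor $A_\delta$ of every $\delta$-stale predictor in every proper loss.

*Proof.* The lower bound follows from $A_\delta\ge1$ and Lemma 3.3(b), with $c=1/2$. For the upper bounds, assume $Q<\infty$. By exchanging $0$ and $1$ we may assume $c\le1/2$. This changes how ties at the threshold are resolved, but the estimates below allow either choice. Let

$$E_k=\{Y_0=0,\ \text{age}=k\},\qquad\Psi_k=P(E_k),\qquad\psi_k=P(E_k,\ Y_1=1).$$

Stationarity gives $\psi_k=\Psi_k-\Psi_{k+1}$ and $\Psi_0=D/2$. It also gives $\Psi_k=P(Y_{-k}=\cdots=Y_0=0,\ Y_1=1)$. Since $\Psi_k\to0$, spells of infinite age almost surely do not end, and they cause no loss.

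Consider an unlinked spell of length $n$. The false alarms of $\hat p$ cost at most $\min\{1,c(n-1)\}$. It misses the link that ends the spell only if $1/(n+2)\le c$, and this costs $1-c\le\min\{1,c(n+1)\}$. The total is at most $2\min\{1,cn\}$. A linked spell costs $c$. Therefore

$$L_c\le2H_c+c\Psi_0,\qquad\text{where }H_c=\sum_{k\ge0}\psi_k\min\{1,c(k+1)\}.\tag{4}$$

Let $r$ be the conditional probability of $Y_1=1$ given the $\delta$-stale information. The least conditional loss is $\min\{(1-c)r,\ c(1-r)\}=\min(r,c)-cr$. Hence

$$J:=E[\min(r,c);\,Y_0=0]\le L_c^\delta+c\Psi_0 .\tag{5}$$

The same conditional loss is at least $cr(1-r)$, so $L_c^\delta\ge cR$.

Lemma 4.3 will show that $H_c\lesssim Q\delta^{-4}J$. With Eqs. (4) and (5), this gives

$$L_c\lesssim Q\delta^{-4}\,(L_c^\delta+cD).\tag{6}$$

By Theorem 3.1, $cD\le128QcR\le128QL_c^\delta$. This proves the general bound.

In the reversible case, Lemma 4.6 will show that $H_c\le2J$, so $L_c\le4L_c^\delta+5c\Psi_0$. With $\mu$ as in Theorem 3.4, $\Psi_0=\int(1-\lambda)\,d\mu\le R$. Thus $L_c\le9L_c^\delta$. □

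For ranking, pick a pair uniformly from a finite network. The *pooled AUC* of a score is the probability that an example with $Y_1=1$ outranks an independent example with $Y_1=0$, with ties counted as one half.

**Corollary 4.2.** *If $A_\delta<\infty$, then for every score that is $\delta$-stale for each pair,*

$$1-\mathrm{AUC}(\hat p)\le4A_\delta^2\,\big(1-\mathrm{AUC}(\mathrm{score})\big).$$

*Proof.* Plot the probability of a miss against the probability of a false alarm as the threshold varies, randomizing ties. The area below this nonincreasing curve is $P(Y_1=0)P(Y_1=1)(1-\mathrm{AUC})$.

Let $(x,y)$, with $x,y>0$, lie on or above the competitor's curve, and put $c=y/(x+y)$. Averaged over pairs, $L_c^\delta\le cx+(1-c)y=2cx=2(1-c)y$. So $\hat p$ at threshold $c$ has false alarm probability at most $2A_\delta x$ and miss probability at most $2A_\delta y$. The region below its curve therefore lies in the competitor's region dilated by $2A_\delta$. □

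It remains to show that a stale predictor cannot time the end of a spell precisely. Let $B=\{f=0\}$, and let $Tg=I_B\,P_1g$ act on functions supported in $B$. Define

$$\Phi_m=T^mI_B,\qquad\phi_m=\Phi_m-\Phi_{m+1},\qquad\nu_j(x)=P(E_j\mid S_0=x).$$

Given the current state, $\Phi_m$ is the probability that an unlinked spell lasts at least $m$ more snapshots, and $\phi_m$ the probability that it lasts exactly $m$ more. These functions are nonnegative, and

$$\sum_m\phi_m\le1,\qquad\sum_j\nu_j\le1,\qquad\int\phi_m\,d\pi=\int\nu_m\,d\pi=\Psi_m .$$

For $m\le k$, the Markov property gives two facts. On $E_k$, the state $S_{-m}$ has unnormalized density $\nu_{k-m}\Phi_m$. And on $E_k$, the link probability given the states up to time $-m$ is $(\phi_m/\Phi_m)(S_{-m})$.

**Lemma 4.3.** *$H_c\lesssim Q\delta^{-4}J$.*

*Proof.* Lowering $\delta$ can only lower $J$, by Jensen's inequality. So assume that $\delta\le1/2$ is a power of two. Put

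$$\epsilon=\frac{\delta^4}{6000^2\,Q},\qquad b=\epsilon c,\qquad\beta(x)=\min(1,bx).$$

For $0<\beta\le1$ we have $\min(r,c)\ge\beta\,[\,r-(r-c/\beta)_+]$. Hence $J\ge H_b-Z$, where

$$Z=\sum_k\beta(k+1)\,E\big[(r-c/\beta(k+1))_+;\,E_k\big].$$

Since $H_b\ge\epsilon H_c$, it suffices to show that $Z\le H_b/2$.

Terms with $k+1\le1/\epsilon$ vanish, because $r\le1$. Group the others into blocks $K\le k<2K$, with $K$ a power of two. For each such block, $M=\delta K/2$ is a power of two and at least $1$. Put $\rho=c/\beta(2K)$.

Every lag $m\in[M,2M)$ is shorter than the predictor's lag. Jensen's inequality therefore gives

$$E[(r-\rho)_+;E_k]\le\langle\nu_{k-m},(\phi_m-\rho\Phi_m)_+\rangle .$$

Let $\nu=\sum_{K/2<j<2K}\nu_j$. Then $\nu\le1$ and $\int\nu\,d\pi\le2K\Psi_M$. For any $\eta>0$ we have, pointwise,

$$(\phi_m-\rho\Phi_m)_+\le\phi_mI\{\Phi_m\le\eta\}+\frac{\phi_m^2}{4\rho\eta},\qquad\sum_m\phi_mI\{\Phi_m\le\eta\}\le\eta .$$

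Sum over $k$ in the block and average over $m$. Using $\|\phi_m\|\le\|\phi_M\|$, and then Lemma 4.4 and its notation,

$$\sum_{K\le k<2K}E[(r-\rho)_+;E_k]\le\frac{4\eta\Psi_M}{\delta}+\frac{\|\phi_M\|^2}{4\rho\eta}\le\Big(\frac{4\eta}\delta+\frac{60Q}{M\rho\eta}\Big)\widetilde\Psi_M .$$

The best $\eta$ makes the bracket at most $31\sqrt{Q/(\delta M\rho)}$. Also $\beta(k+1)\le\beta(2K)\le4\beta(M)/\delta$. So the block contributes to $Z$ at most

$$248\,\delta^{-2}\sqrt{Q\epsilon}\;\omega(M)\,\widetilde\Psi_M,\qquad\text{where }\omega(M)=\min\{bM,(bM)^{-1/2}\}.$$

Now sum over $M=1,2,4,\ldots$. We have $\omega(2M)\le2\omega(M)$ and $\sum_{M\le k}\omega(M)\le6\beta(k)$. Thus

$$\sum_M\omega(M)\widetilde\Psi_M\le2\sum_M\omega(M)\Psi_M=2\sum_k\psi_k\sum_{M\le k}\omega(M)\le12H_b .$$

Hence $Z\le(248\cdot12/6000)H_b\le H_b/2$. □

**Lemma 4.4.** *For $M=2^n$, let $\widetilde\Psi_M=\sum_{i=0}^n4^{-i}\Psi_{M/2^i}$. Then $M\|\phi_M\|^2\le240\,Q\,\widetilde\Psi_M$.*

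*Proof.* For $M=1$ this follows from $0\le\phi_1\le1$. For $M\ge2$, put $l=\lceil M/(120Q)\rceil$ and $\bar\phi=l^{-1}\sum_{0\le i<l}\phi_{M+i}$. Since $0\le\bar\phi\le1/l$ and $\int\bar\phi\,d\pi\le\Psi_M$, we have $\|\bar\phi\|^2\le\Psi_M/l$.

Lemmas 4.5 and 3.2 give $\|T^m(I-T)\|\le30Q/(m+2)$. As $\phi_M=T^{M/2}\phi_{M/2}$,

$$\|\phi_M-\bar\phi\|\le\frac{l-1}2\,\|(I-T)\phi_M\|\le\frac{l-1}2\cdot\frac{60Q}M\,\|\phi_{M/2}\|\le\frac14\|\phi_{M/2}\|.$$

So $x_M=M\|\phi_M\|^2$ satisfies $x_M\le240Q\Psi_M+x_{M/2}/4$. Iterating proves the claim. □

The next lemma says that stopping the process at its next link cannot create much seasonality.

**Lemma 4.5.** *For $g$ supported in $B$ and $|z|=1$, we have $|1-z|\|g\|\le8Q\|Tg-zg\|$.*

*Proof.* Let $\|g\|=1$ and $\epsilon>\|Tg-zg\|$. Then $\operatorname{Re}(z^{-j}\langle T^jg,g\rangle)\ge1-j\epsilon$. So paths whose snapshots stay in $B$ contribute at least $1-j\epsilon$ to $E|g(S_0)g(S_j)|$, which is at most $1$. The other paths contribute at most $j\epsilon$. It follows that

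$$\operatorname{Re}(z^{-j}\langle P_1^jg,g\rangle)\ge1-2j\epsilon .$$

Let $N=\lfloor1/(2\epsilon)\rfloor+1$ and $G=\sum_{0\le j<N}z^{-j}P_1^jg$. Then

$$\|G\|\ge\operatorname{Re}\langle G,g\rangle\ge N\big(1-(N-1)\epsilon\big)\ge\frac1{4\epsilon},$$

while $\|P_1G-zG\|\le2$ by telescoping. Eq. (1) gives $|1-z|\le8Q\epsilon$. □

**Lemma 4.6.** *If the process is reversible and $\delta\ge1/2$, then $H_c\le2J$.*

*Proof.* Here $T$ is positive semidefinite and $\nu_j=\phi_j$, so $\langle\phi_j,\phi_m\rangle=\psi_{j+m}$. We first show that

$$X:=E[r^2;E_k]\le\psi_k-\psi_{k+1}.\tag{7}$$

Let $m=\lceil\delta k\rceil$ and $j=k-m\le m$. Regard $r$ as the function $\phi_m/\Phi_m$, set to $0$ where $\Phi_m=0$. Then $X=\langle r\phi_j,\phi_m\rangle=\langle r^2\phi_j,\Phi_m\rangle$.

The operator $G_N=\sum_{i=m-j}^NT^i$ is positive semidefinite and has a symmetric nonnegative kernel. Using $2r(x)r(y)\le r(x)^2+r(y)^2$ and $G_N\phi_j\le\Phi_m$,

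$$\langle r\phi_j,G_N(r\phi_j)\rangle\le\langle r^2\phi_j,G_N\phi_j\rangle\le X .$$

For $v=\phi_j-\phi_{j+1}$ we have $G_Nv=\phi_m-\phi_{N+j+1}\to\phi_m$. The Cauchy–Schwarz inequality for the form $G_N$ gives, in the limit, $X^2\le X\langle v,\phi_m\rangle$ and $\langle v,\phi_m\rangle\ge0$. This proves Eq. (7).

Put $\beta_k=\min\{1,c(k+1)\}$ and $\beta_{-1}=0$. Since $\min(r,c)\ge\beta_kr-\beta_k^2r^2/(4c)$, Eq. (7) and summation by parts give

$$J\ge H_c-\frac1{4c}\sum_k(\beta_k^2-\beta_{k-1}^2)\,\psi_k\ge\frac{H_c}2 .$$

The last step uses $\beta_k^2-\beta_{k-1}^2\le2c\beta_k$. □

## 5. Examples

We first apply the bounds to standard models, and then examine their exponents and assumptions. The following test bounds $Q$.

**Lemma 5.1.** *If a finite chain with generator $\Lambda$ has $\|\Lambda P_t\|\le K/t$ for all $t>0$, then $Q\le8K+8$.*

*Proof.* Integration gives $\|P_s^m(I-P_s)\|\le K/m$. Let $\|g\|=1$ and $\|P_sg-zg\|<\epsilon$. If $\epsilon\ge1/4$, then $|1-z|\le8\epsilon$. Otherwise take $m=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon)$. Then $\|P_s^mg\|\ge1/2$, so $|1-z|/2\le K/m+\epsilon\le(4K+1)\epsilon$. □

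### 5.1. Standard Models

REVERSIBLE MODELS. The factors $4/3$ and $9$ apply to stationary continuous-time Glauber dynamics for every exponential random graph model, with any triangle terms and at any temperature. They also apply when latent positions follow a stationary reversible process and links are drawn independently given the positions.

BLOCK MODELS WITH PERSISTENT LINKS. Every stationary continuous-time chain on $m\ge2$ states has $Q\le4m+8$. To see this, decompose its stationary flow into directed cycles of length at most $m$. Diagonalizing the shift on each cycle shows that $-\langle\Lambda g,g\rangle$ has argument at most $\pi/2-\pi/m$ in absolute value. So $e^{\tau\Lambda}$ is a contraction for $|\arg\tau|\le\pi/m$. Cauchy's estimate gives $\|\Lambda P_t\|\le m/(2t)$, and Lemma 5.1 applies.

Now let nodes move independently among $q$ classes according to Markov chains. Let each link switch on and off at rates determined by the classes of its endpoints. This model is usually irreversible. A pair's forecasts depend only on its own chain, which has $2q^2$ states. Our bounds therefore hold with $Q=O(q^2)$, whatever the rates, spacing and number of nodes.

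### 5.2. Sharpness and Limits

A CALENDAR: $A\asymp\sqrt Q$. Let the state advance around a ring of $n$ sites at rate $1$. Taking $g(x)=e^{2\pi ix/n}$ and $s\to0$ in Eq. (1) gives $Q\ge\cot(\pi/n)$. We show that $A\lesssim\sqrt n$.

For spacing $h<1$, the chain stays put with probability at least $1/e$, so $R\ge D/e$. For $h\ge1$, put $t=\min(h,n)$ and $l=\lceil\sqrt t\,\rceil$. The function $d(j)=\pi\{x:f(x)\ne f(x+j)\}$ is subadditive and $n$-periodic. For independent Poisson variables $N,N'$ with mean $t$,

$$R\ge\tfrac12E\,d(N-N')\gtrsim\frac1l\sum_{|j|\le2l}d(j)\gtrsim\max_{|i|\le l}d(i).$$

The last step averages $d(i)\le d(j)+d(i-j)$ over $|j|\le l$. Subadditivity and periodicity also give $D\le(1+t/l)\max_{|i|\le l}d(i)$. Hence $D\lesssim\sqrt n\,R$.

A COUNTDOWN: $A\asymp Q$. Take a one-way ring on $\{0,\ldots,n^2\}$ in which state $0$ is left at rate $n^{-2}$ and the others at rate $1$. Then $P_t$ is a Poisson mixture of powers of the contraction $I+\Lambda$. Differentiating the weights gives $\|\Lambda P_t\|\le t^{-1/2}$.

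From every state, the chain is at $0$ at time $2n^2$ with probability at least $e^{-2}/2$. Doeblin's bound and interpolation between $L^1$ and $L^\infty$ show that $P_t$ has norm $\lesssim e^{-at/n^2}$ on mean-zero functions, for an absolute $a>0$. Applying the two estimates to the two factors of $\Lambda P_{t/2}\cdot P_{t/2}$ gives $\|\Lambda P_t\|\lesssim n/t$. So $Q\lesssim n$.

Let the link be present on the middle third of the ring, and take $h=n^2/10$. Then $D\gtrsim1$ for large $n$. Guess that the state advances by $h$ sites. With $N$ Poisson of mean $h$, this guess errs with probability at most $(E|N-h|+1)/n^2+P(N\ge n^2/3)\lesssim1/n$. Thus $A\gtrsim n$, and Theorem 3.1 gives $A\asymp Q\asymp n$.

NEWS. Theorem 4.1 fails for the omniscient predictor, even under reversibility. Let a pair be "warm" or "cold", cooling at rate $1/n$ and warming at rate $1/n^3$. A warm pair links with probability $1/n$ in each snapshot, and a cold pair never links. Take $c=n^{-2}$.

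Predicting a link exactly when the pair is warm has loss $O(n^{-4})$. Last link misses the first link after every cold period longer than $n^2+2$, so $L_c\gtrsim n^{-3}$. Warmth could be visible in the graph, for instance as a new common neighbor.

DISCRETE TIME. The proof of Eq. (6) uses only $P_1$. That bound therefore holds for all stationary discrete-time chains, including the model of Sarkar et al. (2012) in stationarity, with $Q$ defined using $s=1$ alone. Theorem 3.1 does need continuous time. For independent fair bits $\xi_t$, take $S_t=(\xi_t,\xi_{t+1})$ and $Y_t=\xi_t$. Then $P_1^2$ vanishes on mean-zero functions, so $Q\le4$, yet $R=0$ and $D=1/2$.

## 6. Related Work

Earlier work falls into three groups: link prediction, guarantees for simple predictors, and the analytic tools we use.

LINK PREDICTION. Tylenda et al. (2009) and Huang & Lin (2009) documented the strength of recency. Sarkar et al. (2012) observed the contrast between seasonal and nonseasonal graphs that prompted this paper. Their theory concerns consistency of their own estimator. Sarkar, Chakrabarti & Moore (2010) justified common-neighbor heuristics in static latent space models; see also Shi & Meyer (2026). We know of no earlier characterization of the dynamics under which last link is competitive.

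SIMPLE PREDICTORS. Our comparison follows the pattern of the nearest-neighbor bound of Cover & Hart (1967). For reversible processes, their argument gives a factor of two for the guess $Y_{-1}$, since $Y_{-1}$ and $Y_1$ are independent and identically distributed given $S_0$. Sharan et al. (2018) bound the additive loss from using a short window. Their predictor must know or learn the model, and their benchmark does not see the hidden state.

Cox (1961) computed the error of exponential smoothing for a first-order autoregression, and Muth (1960) proved its optimality for a random walk plus noise. Theorem 3.4 combines such calculations with the spectral theorem. Forecasting a lifetime from its age appears in Gott (1993). In caching and list search, Chung et al. (1988) showed that move-to-front is within $\pi/2$ of optimal for independent requests, and Ferragut et al. (2016) studied timers under decreasing hazard rates. Eq. (4) is the rent-or-buy estimate of Karlin et al. (1988). What we add is a lower bound for competitors that may anticipate the next link, under dependent and irreversible dynamics.

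OPERATOR THEORY. Eq. (1) is a form of Ritt's resolvent condition. Its equivalence with $O(1/m)$ decay of $T^m(I-T)$ is known (Nagy & Zemánek, 1999; Lyubich, 1999). We proved Lemma 3.2 because we need the constant to be linear. Lemma 4.5 is a quantitative Hilbert space analogue of the theorem that analyticity passes to dominated positive semigroups (Glück, 2023). The random thresholds in Lemma 3.3 come from proofs of Cheeger's inequality (Lawler & Sokal, 1988), and the cycle argument in Section 5.1 is standard (e.g., Mathieu, 2006). Eq. (7) refines the classical monotonicity of sojourn distributions for reversible chains (Keilson, 1979).

## 7. Conclusions

We showed that, in stationary continuous-time Markov networks, a large advantage over last link in squared error requires a coherent oscillation in the state. A large advantage in a proper loss or in pooled AUC requires either such an oscillation or recent news about the rest of the network. The oscillation may be hidden, and we do not claim that it can always be learned.

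The exponents in Theorem 3.1 are sharp, as is the constant $4/3$ among fixed linear rules. We do not know the sharp exponents in Theorem 4.1, and its absolute constant is very large outside the reversible case. Growing and other nonstationary networks are not covered.
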